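# Trackability of Correlated Equilibria Under Hidden Regime Switching: Optimal Exponents on Connected Graphs and Undecidability Without Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study finite games whose payoffs are modulated by a hidden irreducible Markov chain with transition matrix $I+\rho Q$. The chain is unaffected by play, and distinct states give distinct games. Each agent sees its own payoffs, its neighbors' actions and a public random signal. For a fixed game and $\rho\to0$, we ask how close the distribution of play in each period can be kept, on average, to the current polytope of correlated equilibria. On a connected graph the answer is governed by a computable index $m\in\{1,2,\ldots,\infty\}$. Without observation noise, the optimal error is of exact order $\rho^{m/(m+1)}$ if $m$ is finite, and is $O(\rho)$ otherwise. Every finite $m$ occurs. Additive sub-Gaussian noise costs at most a logarithmic factor. In the noise-free case, agents who initially know neither the payoffs nor the chain attain the same long-run rates. Without connectivity no computable classification exists: for three agents with no links, it is undecidable whether the optimal error is $O(\rho)$ or of order $\sqrt\rho$.**

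***Index Terms*—Correlated equilibrium, hidden Markov chain, neighborhood monitoring, regime switching, trackability, undecidability.**

## I. Introduction

Consider agents on a graph who play a game whose payoffs jump at random times among finitely many regimes. Namvar Gharehshiran, Krishnamurthy and Yin [1] introduced this model and studied a regret-based algorithm for following its moving polytope of correlated equilibria (CE) [2]. Behind their work lies the question of *trackability*: how well can any algorithm follow the equilibria of a given game when the regime is hidden and switches at rate $\rho$?

The difficulty is that a switch need not alter the payoffs at the profiles being played. A radio that avoids a channel does not notice when the channel becomes free. Leaving equilibrium to check once every $\tau$ periods costs about $1/\tau$, and being out of date costs about $\rho\tau$. This suggests an error of $\sqrt\rho$. But a game may have many equilibria. Agents can prefer those that survive an unnoticed switch, or those that would expose it, and can use each at a different frequency. We determine how much this freedom is worth.

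*Main Results:* The game is fixed, the chain is exogenous, its states are distinguishable, and a public random signal is available. The error is the long-run mean distance from the law of play to the current CE polytope. There are three results.

First, we attach to every such game a *monitoring index* $m$. On a connected graph without noise, the optimal error is of order $\rho^{m/(m+1)}$ for finite $m$ and $O(\rho)$ for $m=\infty$. With noise these bounds hold up to a logarithm. The possible exponents below one are therefore exactly
$$\tfrac12,\ \tfrac23,\ \tfrac34,\ \tfrac45,\ \ldots$$
The lower bound applies even to a central controller who knows the model and sees every agent's observations.

Second, on a connected graph without noise, one rule attains these rates in all games, with no prior knowledge of the payoffs, the number of regimes, $Q$ or $\rho$.

Third, without links the optimal exponent is not computable. The same construction shows that observing neighbors can reduce the optimal error from order $\sqrt\rho$ to $O(\rho)$.

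*Literature:* The algorithm of [1] builds on regret matching [3], [4], and its analysis gives no rates. Time-varying games have since been studied in [5]–[8]. The closest of these is Jiang *et al.* [8], who use bandit feedback and a period-by-period criterion, and who point out that testing an equilibrium can be expensive. Their guarantees are worst-case bounds in terms of the amount of change. They do not identify the best rate for a given family of recurring games.

When observations do not depend on actions, the filtering error of a slow chain in noise is of order $\rho\log(1/\rho)$ [9]. The square-root trade-off for costly inspection is classical [10]. Work on regime switching bandits [11] competes with the optimal policy for the known model, whereas we determine the order of that policy's own loss. Our first theorem is in the spirit of the classification of finite partial monitoring problems [12], which has four classes rather than infinitely many.

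Sending messages through actions is a standard device [13]. The Turing machine encoding in Appendix B adapts an idea from distributed synthesis [14]; see also [15].

*Organization:* Section II gives the model. Section III states the algorithm, the index and the theorems. Section IV proves the classification. Section V gives examples and Section VI concludes. The other two theorems are proved in the appendices.

## II. Markov Switched Game With Hidden Regimes

A *model* has the following components.

1) *Agents and Graph*: There are $K$ agents on a fixed undirected graph. Agent $k$ has a finite set $\mathcal A^k$ of at least two actions. Write $\mathcal A=\prod_k\mathcal A^k$ and $N=|\mathcal A|$.

2) *Markov Chain*: The regime $\theta_n$ takes $\Theta\ge2$ values and has transition matrix $P=I+\rho Q$. The generator $Q$ is irreducible and normalized so that $\max_s|q_{ss}|=1$. The chain starts from its stationary law $\lambda$. For $r\neq s$, write $r\to s$ if $q_{rs}>0$.

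3) *Payoffs and Signals*: Payoffs are $U^k(a;s)\in[0,1]$. After profile $a_n$ is played, agent $k$ sees its neighbors' actions and the signal
$$f^k(a_n,\theta_n)+\xi_n^k .$$
The first coordinate of the vector $f^k$ is $U^k$. Optional further coordinates can carry side information, such as the local payoff function in [1]. The noise vectors $\xi_n=(\xi^k_n)_k$ are i.i.d., with centered sub-Gaussian coordinates. The model of [1] is *noise-free*: $\xi_n=0$.

Write $f=(f^k)_k$. A profile $a$ *separates* $r$ from $s$ if $f(a,r)\ne f(a,s)$. We assume that any two regimes are separated by some profile. This is automatic if they are different games.

4) *Strategies*: Fresh public and private random variables are drawn in each period. An agent's action is a function of its past observations and of the random variables it has seen. The chain, the noise and these variables are mutually independent.

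Throughout, $c$ and $C$ denote positive constants that may depend on the model but not on $\rho$ or on time.

## III. Tracking Correlated Equilibria: Algorithm and Main Results

### A. Identify-and-Monitor Algorithm

Signals are compared in the maximum norm. Let $\gamma$ be the smallest nonzero value of $\|f^k(a,r)-f^k(a,s)\|$. A *batch* consists of $b$ observations at one profile. It is *faulty* if its average noise has norm at least $\gamma/2$. Take $b=1$ without noise. Otherwise take $b=O(\log(1/\rho))$ large enough that a batch is faulty with probability at most $\rho$.

The algorithm uses a *plan* $\pi^\theta\in\Delta(\mathcal A)$ for each regime. The plans are chosen in Section IV-D.

**Algorithm 1:**

*Step 1)* **Identification**: The agents play one batch at every profile, in a fixed order. Agent $k$ lists the regimes $s$ for which, at every $a$, its batch mean is at distance less than $\gamma/2$ from $f^k(a,s)$.

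*Step 2)* **Agreement**: In each of $K$ rounds of $\Theta$ periods, every agent spells out its list, using two actions as bits. It then intersects its list with those of its neighbors. The estimate $\hat\theta$ is the first regime in the final list, or a default regime if the list is empty.

*Step 3)* **Monitoring**: In each period the public signal selects a profile with law $\pi^{\hat\theta}$, and the agents play it. For each $a$, successive observations at $a$ are grouped into batches. Agent $k$ is *surprised* when a batch mean is at distance at least $\gamma/2$ from $f^k(a,\hat\theta)$.

*Step 4)* **Alarm**: Time in Step 3 is divided into frames of $K$ periods. An agent surprised in one frame disobeys the public signal throughout the next frame. An agent who sees a neighbor disobey does the same for the rest of that frame. When that frame ends, all return to Step 1.

On a connected graph all agents obtain the same estimate, and every alarm reaches all of them within its frame.

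### B. Correlated Equilibrium and Tracking Error

The CE polytope $\mathcal C(s)$ is the nonempty set of $\pi\in\Delta(\mathcal A)$ such that
$$\sum_{a^{-k}}\pi(i,a^{-k})\big[U^k(j,a^{-k};s)-U^k(i,a^{-k};s)\big]\le0\quad\text{for all }k,i,j. \tag{1}$$
Let $d_s(\pi)\le2$ be the $\ell^1$ distance from $\pi$ to $\mathcal C(s)$. Let $\pi_n$ be the conditional law of $a_n$ given all actions, signals and random draws of earlier periods.

*Definition 3.1:* The *tracking error* of a strategy profile is
$$\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\mathbb E\,d_{\theta_n}(\pi_n).$$
Its infimum over all strategy profiles, which may depend on the model and on $\rho$, is $e^*(\rho)$.

*Remark 3.1:* This criterion also controls the empirical frequency with discount rate $\mu$ used in [1]. By convexity, the long-run mean distance of that frequency from $\mathcal C(\theta_n)$ is at most the tracking error plus two terms. These are $2\rho/\mu$ for periods played under another regime and $\sqrt{N\mu}$ for sampling.

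### C. The Monitoring Index

For a nonempty set $B$ of regimes, put
$$\mathcal C(B)=\bigcap_{s\in B}\mathcal C(s),\qquad S(B)=\bigcup_{\pi\in\mathcal C(B)}\operatorname{supp}\pi .$$
Thus $S(B)$ contains the profiles that can be sampled at no cost when the regime is known to lie in $B$.

*Definition 3.2:* Fix a regime $\theta$. Starting from $B_0=\{\theta\}$, define for $j\ge0$
$$
\begin{aligned}
H_j&=\{s:\text{ no profile in }S(B_j)\text{ separates }s\text{ from }\theta\},\\
B_{j+1}&=B_j\cup\bigcup_{i=0}^{j}\{s\in H_i:\ r\to s\text{ for some }r\in B_{j-i}\}.
\end{aligned}
$$
Let $m(\theta)=\min\{j:\mathcal C(B_j)=\emptyset\}$, with $\min\emptyset=\infty$. The *monitoring index* is $m=\min_\theta m(\theta)\ge1$.

Both $B_j$ and $H_j$ increase with $j$. Let $\ell(s)$ be the first $j$ with $s\in B_j$, and $h(s)$ the first $j$ with $s\in H_j$. Then $\ell(\theta)=h(\theta)=0$ and
$$\ell(s)=1+h(s)+\min_{r\to s}\ell(r)\qquad(s\ne\theta). \tag{2}$$
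In particular $B_j\subseteq H_j$.

The set $H_j$ changes only when $B_j$ does, so each finite $h(s)$ is a value of $\ell$. By (2), each finite positive value of $\ell$ is one plus the sum of two smaller values. Hence all finite values of $\ell$, and any finite $m$, are at most $2^{\Theta-1}-1$. For rational data, $m$ is therefore computable by finitely many linear programs.

*Interpretation:* Let $x^{m+1}=\rho$, and suppose that the agents can afford an error $x^m$. Regime $s$ is present but unnoticed with probability about $x^{\ell(s)}$. The cheapest test for it has expected cost $x^{h(s)}$, so this test can be run once in $x^{h(s)-m}$ periods. In that time, a predecessor $r$ sends to $s$ a probability $\rho\,x^{\ell(r)}x^{h(s)-m}=x^{1+h(s)+\ell(r)}$. This is (2). Error becomes unavoidable when the plausible regimes have no common equilibrium.

### D. Main Results

Put $\alpha=m/(m+1)$, with $\alpha=1$ if $m=\infty$.

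*Theorem 3.1:* Consider a model as in Section II with a connected graph. For all sufficiently small $\rho$:

1) Algorithm 1 with suitable plans has tracking error at most $C(b\rho)^\alpha$.
2) If $m<\infty$, then $e^*(\rho)\ge c\rho^\alpha$.
3) If $\mathcal C(r)\cap\mathcal C(s)=\emptyset$ for some $r\to s$, then $e^*(\rho)\ge c\rho$.

The lower bounds also hold for a central controller who sees all past signals.

*Theorem 3.2:* Fix the action sets and a connected graph. There is a single strategy profile such that, in every noise-free model, its tracking error is at most $C\rho^\alpha$ for all sufficiently small $\rho$.

*Theorem 3.3:* From any Turing machine one can compute a noise-free model with three agents, rational data and no links, such that for small $\rho$:

1) if the machine halts on the blank tape, then $c\sqrt\rho\le e^*(\rho)\le C\sqrt\rho$;
2) otherwise, $e^*(\rho)\le C\rho$.

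If the same agents are joined by a connected graph, then $e^*(\rho)\le C\rho$ in both cases.

## IV. Proof of Theorem 3.1

### A. Error Bounds for the Polytopes

Hoffman's theorem [16] concerns a consistent finite system of linear inequalities. It bounds the distance from any point to the solution set by a constant, depending on the system, times the largest violation at that point.

Let $g_s(\pi)\ge0$ be the largest violation in (1).

*Lemma 4.1:* There is a constant $\Gamma$ such that, for all $\pi$, $s$ and nonempty $B$,
$$g_s(\pi)\le d_s(\pi)\le\Gamma g_s(\pi),\qquad \pi\big(\mathcal A\setminus S(B)\big)\le\Gamma\sum_{s\in B}d_s(\pi). \tag{3}$$

*Proof:* The first inequality holds because payoffs lie in $[0,1]$. The second is Hoffman's theorem. If $\mathcal C(B)\ne\emptyset$, the mass outside $S(B)$ is at most the distance to $\mathcal C(B)$, and Hoffman's theorem applies to the combined system. If $\mathcal C(B)=\emptyset$, the sum in (3) has a positive minimum on $\Delta(\mathcal A)$. ∎

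### B. The Lower Bounds

For part 3), condition on the past and on $\theta_{n-1}=r$. The expected loss in period $n$ is at least $(1-\rho)d_r(\pi_n)+\rho q_{rs}d_s(\pi_n)\ge c\rho$. Since $\lambda_r>0$, the claim follows.

For part 2), fix $\theta$ with $m(\theta)=m$. Put
$$M=\lfloor\rho^{-1/(m+1)}\rfloor,\qquad \tau=M^m .$$
Take $\rho$ so small that $M\ge4m^2$. Then $\rho M^{m+1}\ge2^{-(m+1)}$ and $(1-\rho)^\tau\ge1/2$.

We show that any window of $\tau$ periods that starts in regime $\theta$ has conditional expected loss at least $c$. Partitioning time into windows then gives error at least $c\lambda_\theta/\tau\ge c\lambda_\theta\rho^\alpha$.

*Step 1: The frozen run.* Number the periods of the window $1,\ldots,\tau$. Condition on the past and on $\theta_1=\theta$. Run the controller with the same noise and random draws, but with the regime frozen at $\theta$. In the rest of this subsection, $a_t$ and $\pi_t$ refer to the frozen run. Define $p_1=\delta_\theta$ and
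$$p_{t+1}(s)=\sum_r p_t(r)\,\mathbf 1\{f(a_t,r)=f(a_t,\theta)\}\,P(r,s). \tag{4}$$

The real chain is independent of the frozen run. So, given that run, $p_t(s)$ is the probability that $\theta_t=s$ and that $a_u$ does not separate $\theta_u$ from $\theta$ for any $u<t$. On this event the real run also uses $\pi_t$. The real expected loss is therefore at least
$$\varepsilon:=\mathbb E\sum_{t=1}^{\tau}\sum_s p_t(s)\,d_s(\pi_t).$$

*Step 2: Nested sets of periods.* For $0\le j\le m$, split the window into $M^j$ consecutive *$j$-blocks* of length $M^{m-j}$. Let $q$ be the smallest positive entry of $Q$, and put
$$\eta=\frac1{4m^2},\qquad c_j=\frac12\big(2^{-(m+2)}q\eta\big)^j .$$
We define random sets
$$E_0\supseteq E_0'\supseteq E_1\supseteq\cdots\supseteq E_m\supseteq E_m',$$
where $E_j$ and $E'_j$ are unions of $j$-blocks.

- $E_0$ is the whole window.
- $E'_j$ consists of the $j$-blocks of $E_j$ in which only profiles from $S(B_j)$ are played.
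- A $(j+1)$-block $J\subseteq E_j'$ belongs to $E_{j+1}$ if the following holds for every $i\le j$. Within the $i$-block containing $J$, at least $\eta M^{m-i}$ periods of $E_j'$ precede $J$.

Since $S(B_m)=\emptyset$, we have $E'_m=\emptyset$.

*Step 3: Unnoticed regimes accumulate probability.* We claim that
$$p_t(s)\ge c_jM^{-\ell(s)}\qquad\text{for }t\in E_j,\ s\in B_j. \tag{5}$$
For $j=0$ this follows from $p_t(\theta)\ge(1-\rho)^\tau$.

Assume (5) for some $j<m$, and let $t\in E_{j+1}$. Only regimes with $\ell(s)=j+1$ need attention. By (2), $i:=h(s)\le j$, and there is $r\to s$ with $\ell(r)=j-i$.

Let $I$ be the $i$-block containing $t$. Since $t\in E_i'$, all of $I$ lies in $E_i'$. As $s\in H_i$, no profile played in $I$ separates $s$ from $\theta$. As $r\in B_j\subseteq H_j$, no profile played in $E_j'$ separates $r$ from $\theta$. Thus (4) gives, for $u\in I$,
$$p_{u+1}(s)\ge(1-\rho)p_u(s)+\rho q\,c_jM^{-(j-i)}\,\mathbf 1\{u\in E_j'\}.$$
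At least $\eta M^{m-i}$ periods of $I\cap E_j'$ precede $t$. Hence
$$p_t(s)\ge\tfrac12\,\rho q\eta\,c_jM^{m-j}\ge c_{j+1}M^{-(j+1)},$$
which proves (5).

*Step 4: Counting the removed periods.* Let $A_t$ be the event that $p_t(s)\ge c_jM^{-j}$ for all $s\in B_j$. It is determined before $a_t$ is drawn. By (3),
$$\sum_t\mathbb P\big(A_t,\ a_t\notin S(B_j)\big)
=\sum_t\mathbb E\big[\mathbf 1_{A_t}\,\pi_t(\mathcal A\setminus S(B_j))\big]\le\frac{\Gamma M^j\varepsilon}{c_j}.$$
By (5), each $j$-block of $E_j\setminus E_j'$ contains a period counted on the left. Each such block is a fraction $M^{-j}$ of the window. Therefore $\mathbb E|E_j\setminus E_j'|/\tau\le\Gamma\varepsilon/c_j$.

In passing from $E_j'$ to $E_{j+1}$, the condition for a given $i$ removes at most $\eta M^{m-i}+M^{m-j-1}$ periods from each $i$-block. Thus $|E_j'\setminus E_{j+1}|/\tau\le m(\eta+1/M)\le1/(2m)$.

All periods are eventually removed, so
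$$1\le\frac12+\Gamma\varepsilon\sum_{j=0}^m\frac1{c_j}.$$
Hence $\varepsilon\ge c$, which proves part 2). ∎

### C. Performance of Algorithm 1

Fix $z\ge3\Theta b\rho$. Call a plan $\pi$ *admissible* if $\pi(a)\ge2z$ for all $a$. For a regime $\theta$ and $s\neq\theta$, define
$$\kappa_s(\pi)=\max\{\pi(a):a\text{ separates }s\text{ from }\theta\},\qquad
W_s(\pi)=\max\prod_{i=1}^{l}\frac{z}{\kappa_{s_i}(\pi)} .$$
The second maximum is over simple paths $\theta=s_0\to\cdots\to s_l=s$. For an admissible plan every factor is at most $1/2$. Put $W_\theta=1$ and
$$J_\theta(\pi)=\sum_sW_s(\pi)\,d_s(\pi).$$

*Lemma 4.2:* With admissible plans and any initial regime, the expected loss of Algorithm 1 over its first $T$ periods is at most
$$T\sum_\theta J_\theta(\pi^\theta)+Cb(\rho T+1).$$

*Proof:* A *cycle* is one pass through Steps 1–4. Every completed cycle contains a regime switch or a faulty batch. Profiles are chosen before the current noise is drawn, so the noise terms in successive batches at a profile are i.i.d. (Unfinished batches may be completed with fresh copies.) Hence the expected number of cycles begun by time $T$ is at most $1+2\rho T$.

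Call a period of Step 3 *quiet* if no agent was surprised earlier in that cycle. In a quiet period $\pi_n=\pi^{\hat\theta}$. Each cycle has at most $Nb+K\Theta+2K$ other periods, and these cost at most $Cb(\rho T+1)$ in all.

Fix $\theta$. Let $O(s)$ be the expected number of quiet periods up to $T$ with estimate $\theta$ and regime $s$. For $s\ne\theta$, group these periods into maximal runs. A run starts in one of two ways.

- It follows a quiet period in a regime $r\to s$. The expected number of such runs is at most $\rho\sum_{r\to s}O(r)$.
- It starts together with Step 3. This requires a switch or a faulty batch since the start of the cycle, which has conditional probability at most $Cb\rho$. The expected number of such runs is at most $\rho R$, where $R=Cb(\rho T+1)$.

Let $a$ attain $\kappa_s=\kappa_s(\pi^\theta)$. A nonfaulty batch at $a$ that lies entirely within the run causes a surprise. Each batch is nonfaulty with probability at least $1/2$. Allowing for one batch already in progress, $a$ is played at most $3b$ times per run in expectation. Since $a$ is drawn with probability $\kappa_s$ in each period of the run, the conditional expected length of a run is at most $3b/\kappa_s$. Therefore
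$$O(s)\le\frac{3b\rho}{\kappa_s}\Big(R+\sum_{r\to s}O(r)\Big)\le\frac z{\kappa_s}\max\Big\{R,\ \max_{r\to s}O(r)\Big\}. \tag{6}$$

If $O(s)>0$, follow maximizing predecessors backward from $s$. Stop on reaching $\theta$, or a regime at which $R$ attains the maximum. The value of $O$ at least doubles at each step, so no regime repeats. Since $O(\theta)\le T$, we obtain $O(s)\le\max\{W_s(\pi^\theta)T,\,R\}$. Multiply by $d_s(\pi^\theta)$ and sum over $s$ and $\theta$. ∎

### D. Choice of the Plans

*Lemma 4.3:* For all sufficiently small $z$, every $\theta$ has an admissible plan with $J_\theta\le Cz^\alpha$.

*Proof:* First let $m<\infty$, and put $x=z^{1/(m+1)}$. For $0\le j<m$ the set $\mathcal C(B_j)$ is nonempty and convex, so it contains a distribution $\sigma_j$ with support $S(B_j)$. Let $\sigma_{-1}$ be uniform on $\mathcal A$, and take
$$\pi\ \propto\ \sum_{j=-1}^{m-1}x^{m-1-j}\sigma_j . \tag{7}$$
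For small $x$ the normalizing factor lies in $[1,2]$, and $\pi(a)\ge x^m/(2N)\ge2z$.

Write $\bar\ell=\min(\ell,m)$ and $\bar h=\min(h,m)$. Since $\sigma_j\in\mathcal C(s)$ for $j\ge\ell(s)$, convexity gives
$$d_s(\pi)\le Cx^{m-\bar\ell(s)} .$$

For $s\ne\theta$, the support of $\sigma_{\bar h(s)-1}$ contains a profile separating $s$ from $\theta$. Thus $\kappa_s\ge cx^{m-\bar h(s)}$ and $z/\kappa_s\le Cx^{1+\bar h(s)}$. Along any simple path from $\theta$ to $s$, (2) gives $\ell(s)\le\sum_{i\ge1}(1+h(s_i))$. Consequently $\bar\ell(s)\le\sum_{i\ge1}(1+\bar h(s_i))$, and
$$W_s(\pi)\le Cx^{\bar\ell(s)} .$$
Multiplying the two bounds gives $J_\theta\le Cx^m=Cz^\alpha$.

Now let $m=\infty$. Let $B$ be the eventual value of $B_j$, and choose $\sigma\in\mathcal C(B)$ with support $S(B)$. Put $\pi(a)=(1-2Nz)\sigma(a)+2z$. If $s\in B$, then $d_s(\pi)\le4Nz$ and $W_s\le1$.

If $s\notin B$, any path from $\theta$ to $s$ has a first regime $r$ outside $B$. By (2), $h(r)=\infty$. So a profile in $S(B)$ separates $r$ from $\theta$, and $\kappa_r\ge c$. Thus $W_s\le Cz$. In both cases $W_sd_s\le Cz$. ∎

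Lemmas 4.2 and 4.3 with $z=3\Theta b\rho$ prove part 1), which completes the proof of Theorem 3.1.

## V. Examples

*Proposition 5.1:*

1) Every positive integer is the index of a two-agent model with $3\times2$ games.
2) The largest finite index with $\Theta$ regimes is $2^{\Theta-1}-1$.
3) If every regime has a unique CE, then $m\in\{1,\infty\}$.

*Proof:* We first give a general construction. Take a finite set $D$ with $|D|\ge2$, nonempty subsets $D(s)\subseteq D$, and numbers $\phi(i,s)$. The column agent chooses from $D$. The row agent chooses from $D$ and one extra action $0$. For $i,j\in D$, let
$$
\begin{aligned}
U^1(i,j;s)&=\mathbf 1\{i=j\}, & U^2(i,j;s)&=\mathbf 1\{i=j\}+\phi(i,s),\\
U^1(0,j;s)&=\begin{cases}1/(2|D|),&j\in D(s),\\ 2,&j\notin D(s),\end{cases} & U^2(0,j;s)&=\mathbf 1\{j\in D(s)\}+s .
\end{aligned}
$$
Rescale these payoffs into $[0,1]$, and let the signals be the payoffs. Row $0$ separates all regimes. The terms $\phi(i,s)$ and $s$ do not affect incentives.

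Three rounds of strict dominance apply:

- Row $0$ dominates the rows in $D\setminus D(s)$.
- The uniform mixture on $D(s)$ then dominates the other columns.
- The uniform mixture on $D(s)$ then dominates row $0$.

Hence every CE is supported on $D(s)^2$. Conversely, $(i,i)$ is a strict Nash equilibrium for each $i\in D(s)$.

Write $D(B)=\bigcap_{s\in B}D(s)$. It follows that $\mathcal C(B)=\emptyset$ exactly when $D(B)=\emptyset$. Also, $s\in H_j$ exactly when $\phi(i,s)=\phi(i,\theta)$ for all $i\in D(B_j)$.

In both examples below the chain is a cycle $0\to1\to\cdots\to n\to0$. One action $*$ belongs to $D(s)$ exactly for $s\ge1$, and $\phi(*,s)=s$. Thus $m(s)=\infty$ for $s\ge1$, and $m=m(0)$.

For 1), let $D=\{1,*\}$, with $1\in D(s)$ exactly for $s<n$, and $\phi(1,\cdot)=0$. From regime $0$, every regime lies in $H_0$. So $B_j=\{0,\ldots,j\}$ for $j\le n$, and $m=n$.

For 2), let $D=\{1,\ldots,n,*\}$, with $i\in D(s)$ exactly for $s<i$, and $\phi(i,s)=\mathbf 1\{s=i+1\}$. If $B_j=\{0,\ldots,s\}$ with $s<n$, then $D(B_j)=\{s+1,\ldots,n\}$ and $H_j=\{0,\ldots,s+1\}$. So $h(s+1)=\ell(s)$, and (2) gives $\ell(s+1)=2\ell(s)+1$. Hence $m=\ell(n)=2^n-1$. Since $\Theta=n+1$, this meets the upper bound in Section III-C.

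For 3), suppose $m(\theta)=j<\infty$ and $\mathcal C(\theta)=\{\pi\}$. All regimes in $B_{j-1}$ have the equilibrium $\pi$, so $H_{j-1}=H_0$. Some $s\in B_j$ has a different equilibrium. This $s$ lies in $H_0$ and has a predecessor $r\in B_{j-1}\subseteq H_0$. No profile in $\operatorname{supp}\pi$ separates $s$ from $r$, so $m(r)=1$. ∎

Thus three regimes already allow the exponent $3/4$. Exponents strictly between $1/2$ and $1$ require multiple equilibria.

## VI. Discussion

On a connected graph, the tracking exponent depends on three things: the support sets $S(B)$, the profiles that separate regimes, and the transitions that $Q$ allows. A finite index arises only when some switch leaves the signals at some profile unchanged. The proof of Theorem 3.1 uses only that each target is a nonempty polytope. It therefore also applies to coarse correlated equilibria, to welfare-maximizing CE, and to a single decision maker.

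The constants are not uniform over games, and we have not classified errors smaller than $\rho$. As in [1], the agents are assumed to follow the prescribed rule. Theorem 3.2 is a long-run statement, and its rule passes payoff information through actions. We do not know whether a rule as simple as regret matching can attain the same exponents.

## Appendix A: Proof of Theorem 3.2

A *sweep* plays every profile once, in a fixed order. Its *outcome* is the list of all agents' signals. Play proceeds in epochs $j=4,5,\ldots$, each with three stages.

*Stage 1: Sampling.* The agents perform $j$ sweeps. Each records which of its signals were equal, and its payoffs rounded to within $1/j$. They spread these records through the graph in $K$ rounds, using actions as bits. This takes a prescribed time polynomial in $j$. Every agent then knows which sweeps had the same outcome, and at which profiles any two outcomes differ.

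*Stage 2: Estimation.* Let $\psi$ be the fraction of consecutive pairs of sweeps with different outcomes. All agents apply the following rules.

- An outcome is declared a regime if its frequency exceeds $\psi^{1/2}$. Let $\hat\Theta$ be the number of declared regimes and $\hat\lambda$ their smallest frequency.
- For distinct declared regimes, $r\to s$ is declared if the pattern $(r,r,s,s)$ of four consecutive outcomes has frequency above $\psi^{3/2}$.
- They set $z=6\hat\Theta\psi/\hat\lambda$.

For each declared $\theta$ they choose, by a common rule, an admissible plan minimizing $\sum_sW_s(\pi)\hat g_s(\pi)$. Here $\hat g_s$ is $g_s$ computed from the rounded payoffs.

*Stage 3: Tracking.* They run Algorithm 1 with $b=1$ for $2^j$ periods. Each agent uses its own exact recorded signals for $f^k$. If Stage 2 produced no regime or no admissible plan, they play arbitrarily instead.

Fix $\rho$. By the ergodic theorem, the frequencies in Stage 2 converge in probability as $j\to\infty$. Their limits behave as follows for small $\rho$.

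The outcome of a sweep spent entirely in regime $s$ has limiting frequency $\lambda_s+O(\rho)$, and these $\Theta$ outcomes are distinct. Any other outcome requires a switch, so its frequency is $O(\rho)$. The limit of $\psi$ is at most $2N\rho$. Counting single switches at the boundary between two sweeps shows that it is at least $(1-O(\rho))\rho\min_s\lambda_s$.

If $r\to s$, the pattern $(r,r,s,s)$ has frequency at least $c\rho$. Conversely, suppose this pattern occurs with at most one switch. Then one of its first two sweeps and one of its last two contain no switch, so the switch is from $r$ to $s$. Hence the pattern has frequency $O(\rho^2)$ when $q_{rs}=0$.

Consequently, for small fixed $\rho$, the following holds with probability tending to one as $j\to\infty$. The declared regimes and transitions are the true ones, and $3\Theta\rho\le z\le C\rho$. On this event $|\hat g_s-g_s|\le2/j$. By (3) and Lemma 4.3, the chosen plans satisfy $J_\theta\le C\rho^\alpha+C/j$.

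By Lemma 4.2, the first $T$ periods of Stage 3 then have expected loss at most $(C\rho^\alpha+\epsilon_j)T+C$, where $\epsilon_j\to0$. The periods of Stage 1 have density zero. The theorem follows. ∎

## Appendix B: Proof of Theorem 3.3

*Construction.* Take a deterministic machine with a one-way tape whose initial state is not halting. Encode configurations on $l$ tape cells as words of length $l$ over a finite alphabet $\Sigma$. Write $u\vdash u'$ if $u'$ follows from $u$ in one step within the same cells. Halting configurations have no successor. A finite automaton reading a pair $(u,u')$ letter by letter can decide whether $u=u'$, whether $u\vdash u'$, whether $u$ is the blank initial configuration, and whether $u$ is halting.

A regime is a pair $(v,\beta)$, with $\beta\in\{0,1\}$. Under $Q$, the bit $\beta$ flips at rate $1/2$ and $v$ jumps at rate $1/2$. With probability $1/2$, a jump resets both words to empty. Otherwise it appends an independent uniform letter to each. The component $v$ stores the automaton state, the last pair of letters or a reset mark, and a parity bit that flips at every jump. We keep only the states reachable from a reset, so $Q$ is irreducible.

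Agent 1 has actions $\{0,1,2\}$, and agents 2 and 3 have actions $\{0,1\}$. Call $(a^1,a^2)$ *good* if $a^1\ne2$ and the following hold:

- $a^1=a^2$ if $u=u'$ or $u\vdash u'$;
- $a^1=0$ if $u$ is initial;
- $a^1=1$ if $u$ is halting.

Otherwise the pair is *bad*. Which pairs are good depends only on $v$, and every $v$ has a good pair.

The payoffs of agents 1 and 2 do not depend on actions. Agent 1's payoff encodes the parity bit together with the last letter of $u$ or the reset mark. Agent 2's payoff does the same for $u'$. Agent 3 receives
$$\phi(v)+\begin{cases}\beta,&\text{if }a^3=1\text{ and the pair is bad},\\ 1/2,&\text{otherwise},\end{cases}$$
where the $\phi(v)$ are distinct rationals in $[0,1/4)$. Rescale the payoffs into $[0,1]$, and let the signals be the payoffs.

Every profile separates regimes with different $v$. A profile separates $(v,0)$ from $(v,1)$ exactly when its pair is bad and $a^3=1$. Call such a profile a *probe*. The profile $(2,0,1)$ is always a probe.

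A good pair with $a^3=0$ is a Nash equilibrium for both values of $\beta$. By (1), no CE puts mass on a bad pair with $a^3\ne\beta$. Hence
$$\mathbb E\,d_{\theta_n}(\pi_n)\ge\mathbb P(\text{the pair at time }n\text{ is bad and }a_n^3\ne\beta_n). \tag{8}$$

*Connected graph.* Start from $(v,\beta)$. By induction, $B_j$ and $H_j$ stay inside $\{(v,0),(v,1)\}$, since these two regimes share an equilibrium and every profile reveals $v$. Thus $m=\infty$, and Theorem 3.1 gives error $O(\rho)$.

*The machine does not halt.* Let $\chi(u)=1$ if a halting word is reachable from $u$ under $\vdash$, and $\chi(u)=0$ otherwise. By determinism, $u\vdash u'$ implies $\chi(u)=\chi(u')$. Initial words have $\chi=0$. So $(\chi(u),\chi(u'))$ is always good.

Agents 1 and 2 apply $\chi$ to the words they have read since the last reset, and agent 3 plays $0$. After the first reset, a loss can occur only in a period in which $v$ has just jumped. The error is $O(\rho)$.

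*The machine halts.* For the upper bound, let agents 1 and 2 always play $(2,0)$. Agent 3 then faces a one-agent model, and Theorem 3.1 gives error $O(\sqrt\rho)$.

For the lower bound, suppose the computation uses $l$ cells, and fix any strategies. At every sufficiently late time $n$, with probability at least $2^{-l-2}$, a reset has occurred and exactly $l$ pairs of letters have followed the last one. On this event, condition on the times and types of the jumps of $v$, on its path up to that reset, and on all the agents' random draws. Then $(u,u')$ is uniform on $\Sigma^l\times\Sigma^l$. Since there are no links, $a_n^1=\chi_1(u)$ and $a_n^2=\chi_2(u')$ for some functions $\chi_1,\chi_2$.

If all these pairs were good, then $\chi_1=\chi_2$, and this function would be constant along the computation. But it would equal $0$ at the start and $1$ at the end. So the pair at time $n$ is bad with probability at least $\delta=2^{-l-2}|\Sigma|^{-2l}$.

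Now take a late window of $\tau=\lfloor\rho^{-1/2}\rfloor$ periods, numbered $1,\ldots,\tau$. Condition on the whole path of $v$ and on all the agents' random draws. This fixes the set $F$ of periods with a bad pair. Conditionally, $\beta_1$ is uniform. At each step where $v$ does not jump, $\beta$ flips independently with probability $\rho/(2-\rho)$.

Suppose that $v$ does not jump in the window and that $\beta_1=0$. Condition also on the earlier history, and consider the run with $\beta$ frozen at $0$. There are two cases.

- The frozen run contains a probe. With probability at least $1/2$ the real bit stays at $0$, and that probe is counted in (8).
- The frozen run contains no probe. The real run then coincides with it, so $a_t^3=0$ for all $t\in F$. Also $\mathbb P(\beta_t=1)\ge(t-1)\rho/4$.

Since $\sum_{t\le\tau}(t-1)\rho/4\le1/8$, in both cases the expected number of periods counted in (8) is at least $\sum_{t\in F}(t-1)\rho/4$. Removing the conditioning, the expected loss in the window is at least
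$$\frac\rho8\,(\delta-\rho\tau)\sum_{t=1}^\tau(t-1)\ge c$$
for small $\rho$. Hence $e^*(\rho)\ge c/\tau\ge c\sqrt\rho$. ∎
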